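# A short proof of the self-adjusting property of the Dai–Yuan conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Summary.** Dai proved that if the Dai–Yuan directions are downhill and the gradient norms stay between two positive constants, then a sufficient descent condition holds at any prescribed fraction $p<1$ of the iterations. He also proved a weaker estimate for every iteration, and from it global convergence for a class of line searches. We obtain these three theorems from one observation: after rescaling, each iteration changes a single coordinate of the search direction. Pythagoras' theorem and one counting step then give both descent estimates. Under descent and Dai's line search condition, the conclusion $\liminf\|g_k\|=0$ needs only that the smooth objective be bounded below on the initial level set.

*Mathematics Subject Classification:* 65K05, 90C30

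## 1. Introduction

This note gives a simpler proof of the main results of Dai [2]. They concern the problem

$$(1.1)\qquad \min f(x),\quad x\in\mathbb R^n,$$

for a differentiable function $f$ with gradient $g$. Write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient method with steplengths $\alpha_k>0$ computes

$$(1.2)\qquad x_{k+1}=x_k+\alpha_kd_k,$$

$$(1.3)\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).$$

Dai and Yuan [3] introduced the choice

$$(1.4)\qquad \beta_k=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}$$

and analyzed it under the Wolfe conditions

$$(1.5)\qquad f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k\qquad(0<\delta<\sigma<1).$$

See [5] for a survey, [9] for a self-adjusting spectral method, and [10, 7] for Riemannian and vector versions of (1.4).

As in [2], we assume that no $g_k$ vanishes, and a run of the method is understood to have nonzero denominators. Put

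$$a_k=-g_k^Td_k,\qquad r_k=a_k/\|g_k\|^2,\qquad \mathcal L=\{x:f(x)\le f_1\}.$$

Descent means $a_k>0$, and sufficient descent means that $r_k$ is at least a positive constant. For the method (1.2)–(1.4) with descent directions, Dai proved the following.

**(A)** [2, Theorem 2.1] If $0<\gamma\le\|g_k\|\le\bar\gamma$ for all $k$, there are $\delta_1,\delta_2,\delta_3>0$ such that $a_k\ge\delta_1/\sqrt k$, $\|d_k\|^2\ge\delta_2/k$ and $r_k\ge\delta_3/\sqrt k$ for all $k$.

**(B)** [2, Theorem 2.2] Under the same bounds, for each $p\in(0,1)$ there are $\delta_4,\delta_5,\delta_6>0$ such that, for every $k$, at least $\lfloor pk\rfloor$ indices $i\le k$ satisfy $a_i\ge\delta_4$, $\|d_i\|^2\ge\delta_5$ and $r_i\ge\delta_6$.

**(C)** [2, Theorem 3.2] Let $\mathcal L$ be bounded and $g$ be Lipschitz continuous near $\mathcal L$. If there is $c>0$ such that

$$(1.6)\qquad f_k-f_{k+1}\ge c\min\Big\{a_k,\ \|d_k\|^2,\ \frac{a_k^2}{\|d_k\|^2}\Big\}\quad\text{for all }k,$$

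then $\liminf_{k\to\infty}\|g_k\|=0$.

Statements (A) and (B) form the *self-adjusting property*. The proofs in [2], which are the simplest known to us, rest on a recurrence for $\|d_k\|^2/a_k^2$ whose increments can have either sign. It is used in three separate arguments. For (A), the last increment is isolated and a quadratic inequality in $1/r_k$ is solved. For (B), a threshold is chosen through a second quadratic inequality, and weighted sums over good and bad indices are compared. For (C), the recurrence is estimated once more, and an upper bound on the gradients is needed to invoke (A).

We follow the vector $d_k/a_k$ instead. In Sect. 2 this gives an identity with only nonnegative terms, from which (A) and (B) follow as two cases of one estimate. In Sect. 3 we sum that estimate to get (C) under weaker hypotheses. Sect. 4 treats the restart theorem of [2] for completeness. No result from the literature is used in the proofs.

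Several ingredients have earlier sources. The relation $a_k=\beta_ka_{k-1}$ is from [3], and $d_k/a_k$ is, up to a constant factor, the variant direction in [2, (3.19)]. Our identity (2.3) is algebraically equivalent to [2, (2.13)]. Its one-step form appears as a completed square in [3], [2, (4.9)] and [10], where the square is then discarded. Our contribution is to read that square as an overwritten coordinate and to keep it, which makes the three separate arguments unnecessary. The update (2.5) is a projection step of Kaczmarz type [6], and similar norm balances are used for the perceptron [8] and for adaptive filters [11]. Byrd and Nocedal [1] passed from a bound on a sum to a statement about most iterations in their analysis of the BFGS method.

## 2. Self-adjusting property

For a method with descent directions, define

$$(2.1)\qquad u_0=0,\qquad u_k=\frac{d_k}{a_k},\qquad e_k=\frac{g_k}{\|g_k\|},\qquad t_k=e_k^Tu_{k-1}.$$

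Thus $t_k$ is the coordinate of the previous scaled direction along the new gradient.

**Lemma 2.1** *Let the method (1.2)–(1.4) generate descent directions. Then, for every $k\ge1$,*

$$(2.2)\qquad \frac{\|g_k\|}{a_k}=t_k+\frac1{\|g_k\|},$$

$$(2.3)\qquad \|u_k\|^2+\sum_{i=1}^kt_i^2=\sum_{i=1}^k\frac1{\|g_i\|^2}.$$

*Proof.* For $k\ge2$, (1.3) and (1.4) give

$$(2.4)\qquad a_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}=\beta_k(y_{k-1}-g_k)^Td_{k-1}=\beta_ka_{k-1}.$$

Dividing (1.3) by $a_k$ therefore yields, for all $k\ge1$,

$$(2.5)\qquad u_k=u_{k-1}-\frac{\|g_k\|}{a_k}\,e_k.$$

So step $k$ changes only the coordinate along the unit vector $e_k$, and changes it from $t_k$ to $e_k^Tu_k=-1/\|g_k\|$. This is (2.2). By Pythagoras' theorem, $\|u_k\|^2-\|u_{k-1}\|^2=1/\|g_k\|^2-t_k^2$, and summing gives (2.3). $\square$

**Theorem 2.2** *Let the method (1.2)–(1.4) generate descent directions. Fix $k\ge1$ and $\varepsilon\in(0,1]$, and let $\|g_i\|\ge\gamma>0$ for $i\le k$. Then all indices $i\le k$, with fewer than $\varepsilon k$ exceptions, satisfy*

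$$(2.6)\qquad a_i\ge\frac{\gamma^2\sqrt\varepsilon}2,\qquad \|d_i\|^2\ge\frac{\gamma^2\varepsilon}4,\qquad r_i\ge\frac{\gamma\sqrt\varepsilon}{2\|g_i\|}.$$

*Proof.* By (2.3), $\sum_{i\le k}t_i^2\le k/\gamma^2$. Hence fewer than $\varepsilon k$ indices have $t_i>1/(\gamma\sqrt\varepsilon)$. For every other index, (2.2) gives $\|g_i\|/a_i\le2/(\gamma\sqrt\varepsilon)$, so by the Cauchy–Schwarz inequality

$$\|d_i\|\ge\frac{a_i}{\|g_i\|}\ge\frac{\gamma\sqrt\varepsilon}2.$$

Since $\|g_i\|\ge\gamma$, this gives all of (2.6). $\square$

**Corollary 2.3** *Statements (A) and (B) hold, with*

$$\delta_1=\frac{\gamma^2}2,\quad \delta_2=\frac{\gamma^2}4,\quad \delta_3=\frac{\gamma}{2\bar\gamma},\quad \delta_4=\delta_1\sqrt{1-p},\quad \delta_5=\delta_2(1-p),\quad \delta_6=\delta_3\sqrt{1-p}.$$

*Proof.* For (A), take $\varepsilon=1/k$. There is then no exception, so (2.6) holds at $i=k$. For (B), take $\varepsilon=1-p$, so that more than $pk$ indices satisfy (2.6). $\square$

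The proof also explains the property. For $k\ge2$, $t_k$ is a scaled value of the slope $g_k^Td_{k-1}$ left over by the last line search. By (2.2), as long as the gradient is not small, $a_k/\|g_k\|$ can be small only when $t_k$ is large. Each step removes $t_k^2$ from the squared length of the scaled direction and adds at most $1/\gamma^2$, so large values of $t_k$ must be rare.

## 3. Global convergence properties

The next theorem contains (C), because a continuous function is bounded below on a bounded level set. Once (1.6) is given, it requires neither Lipschitz continuity nor an upper bound on the gradients.

**Theorem 3.1** *Let the method (1.2)–(1.4) generate descent directions, and let (1.6) hold. Then, for every $K\ge1$,*

$$(3.1)\qquad \min_{k\le K}\|g_k\|^2\le\frac{4(f_1-f_{K+1})}{c\ln(K+1)}.$$

*In particular, if $f$ is bounded below on $\mathcal L$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

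*Proof.* Let $\gamma=\min_{k\le K}\|g_k\|$. For $k\le K$, each entry of the minimum in (1.6) is at least $\gamma^2/(4k)$. For the first two entries this follows from Theorem 2.2 with $\varepsilon=1/k$. The third equals $\|u_k\|^{-2}$, which is at least $\gamma^2/k$ by (2.3). Therefore

$$f_1-f_{K+1}\ge\frac{c\gamma^2}4\sum_{k=1}^K\frac1k\ge\frac{c\gamma^2}4\ln(K+1),$$

which is (3.1). By (1.6) the iterates lie in $\mathcal L$. If $f$ is bounded below there, the right side of (3.1) tends to zero. Since no $g_k$ vanishes, $\liminf\|g_k\|=0$. $\square$

This completes the proof of (A), (B) and (C). The rest of the note concerns companion results of [2].

If $f$ is strictly convex on $\mathcal L$, in the sense that $(g(x)-g(z))^T(x-z)>0$ for distinct $x,z\in\mathcal L$, then descent need not be assumed in Theorem 3.1 (compare [2, Corollary 3.3]). Indeed, suppose that $a_1,\dots,a_{k-1}>0$. By (1.6), $x_{k-1}$ and $x_k$ are distinct points of $\mathcal L$. Hence $d_{k-1}^Ty_{k-1}>0$, and (2.4) gives $a_k>0$.

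The argument also covers the hybrid method of [2, Theorem 3.4], whose proof is omitted there. A ratio like $\lambda_k$ below is used for hybrid methods in [4].

**Corollary 3.2** *Replace (1.4) by*

$$(3.2)\qquad \beta_k=\frac{\|g_k\|^2}{\max\{d_{k-1}^Ty_{k-1},\,a_{k-1}\}}.$$

*Then all directions are descent directions, and Theorems 2.2 and 3.1 remain valid under their other hypotheses.*

*Proof.* We have $a_1>0$. If $a_{k-1}>0$, then $\beta_k>0$ and $\|g_k\|^2\ge\beta_kd_{k-1}^Ty_{k-1}$, so the calculation (2.4) gives $a_k\ge\beta_ka_{k-1}>0$. Thus, for $k\ge2$, (2.5) holds with $u_{k-1}$ replaced by $\lambda_ku_{k-1}$, where $\lambda_k=\beta_ka_{k-1}/a_k\in(0,1]$. Make the same replacement in the definition of $t_k$. Then (2.2) is unchanged, and (2.3) holds with "$\le$" in place of "$=$". The proofs of the two theorems use nothing more about the directions. $\square$

## 4. Use as a restart direction

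Theorem 4.1 of [2] allows any other direction to be taken whenever its angle with $-g_k$ is no larger than that of the Dai–Yuan direction. In our notation, such a replacement cannot lengthen $u_k$. The proof below is Dai's argument in this notation, together with Zoutendijk's estimate [12].

**Theorem 4.1** *Let $f$ be bounded below on $\mathcal L$, and let $g$ be Lipschitz continuous on $\mathcal L$ with constant $L$. Let the iteration (1.2) satisfy (1.5), with $g_1^Td_1<0$. For $k\ge2$, put $\hat d_k=-g_k+\beta_kd_{k-1}$ with $\beta_k$ from (1.4), and let $d_k$ be any nonzero vector whose angle $\theta_k$ with $-g_k$ is at most that of $\hat d_k$. Then all $d_k$ are descent directions and $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* If $a_{k-1}>0$, then $d_{k-1}^Ty_{k-1}\ge(1-\sigma)a_{k-1}>0$ by (1.5). As in (2.4), $\hat a_k:=-g_k^T\hat d_k=\beta_ka_{k-1}>0$, and the angle condition gives $a_k>0$. Since $\|u_k\|=1/(\|g_k\|\cos\theta_k)$, the Pythagorean step of Lemma 2.1 gives

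$$(4.1)\qquad \|u_k\|^2\le\|\hat d_k/\hat a_k\|^2\le\|u_{k-1}\|^2+\|g_k\|^{-2}.$$

By (1.5), the iterates lie in $\mathcal L$ and $(1-\sigma)a_k\le d_k^Ty_k\le L\alpha_k\|d_k\|^2$. Hence

$$f_k-f_{k+1}\ge\delta\alpha_ka_k\ge\frac{\delta(1-\sigma)}{L}\,\|u_k\|^{-2},$$

so $\sum_k\|u_k\|^{-2}<\infty$. If the gradient norms were bounded away from zero, (4.1) would give $\|u_k\|^2=O(k)$, and this series would diverge. $\square$

## 5. Conclusions

When Dai–Yuan descent directions are scaled to have directional derivative $-1$, each is the orthogonal projection of its predecessor onto the hyperplane $g_k^Tu=-1$. Pythagoras' theorem bounds the sum of squares of the coordinates that these projections overwrite. Counting the large coordinates gives both of Dai's self-adjusting theorems, and summing a harmonic series gives his convergence theorem under (1.6). The upper bound on the gradient norms is needed only for the estimates of $r_k$.
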